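# Exact Adaptation of Activity Sensing Policies to the Data Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abu Alsheikh *et al.* model activity sensing on an intermittently charged device as a constrained Markov decision process, whose optimal policies are described by one battery cut-off per activity. We ask how these cut-offs move when the user changes the cellular data limit. We consider the average-cost model with $U$ Markov activities, battery capacity $B$, Bernoulli charging, and activity-dependent connectivity. If connectivity is uniform, or if $B=1$, then $O(UB)$ stored policies serve every limit exactly. For every $B\ge2$, however, one imperfectly connected activity lets a suitably chosen user simulate any one-input rectifier network in the cut-offs. Exact optimality can then require $2^{\lfloor (U-3)/2\rfloor}$ stored policies, and the miss rate of a rare activity can nearly double and halve exponentially often as the limit grows. For rational charging probabilities below $1/2$, it is NP-complete to decide whether an activity receives the last energy unit at some limit in a given range. In contrast, any single limit can be solved exactly in $O((UB)^6)$ arithmetic operations.

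**Index Terms.** Activity tracking, constrained Markov decision processes, parametric optimization, threshold policies.

## I. Introduction

A mobile device that tracks its user's activities spends both battery energy and cellular data. Abu Alsheikh, Niyato, Lin, Tan, and Kim [1] minimize its detection error under a data limit $D$. They describe the solution as a mixture of two threshold policies, each stored as a short list of battery cut-offs. In their experiments, the error of every activity falls as $D$ increases.

The data limit is the parameter that a user changes most easily. It is tempting to expect that a larger limit lowers every cut-off, so that one small table covers all data plans. However, in [1] the energy used by an active epoch depends on connectivity, while the data used does not. A change in the price of data therefore changes the ranking of activities in their competition for energy.

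This paper determines how much complexity this effect can create. The results are as follows.

- In Section IV, we give a strongly polynomial algorithm for a single data limit. Its operation count depends only on the number of states.
- In Section V-A, we show that the cut-offs of the worst-connected activities are always monotone in the price of data. Uniform connectivity or a unit battery gives a table of $O(UB)$ policies.
- In Section V-B, we prove the main result. For any $B\ge2$ and any charging probability in $(0,1)$, the cut-offs can reproduce the signs inside any one-input rectifier network, up to an arbitrarily small margin. This takes two activities per rectifier and one imperfectly connected activity in total.
- In Section V-C, we deduce that the worst-case table size is $2^{\Theta(U)}$ for each fixed $B\ge2$. For rational charging probabilities below $1/2$, predicting one decision over a range of limits is NP-complete.

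Section II reviews earlier work, and Section III states the model. Section VI illustrates the bounds, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Threshold Policies Under a Constraint

The Lagrangian treatment of constrained Markov decision processes (MDPs) is classical [2], [3]. It is combined with submodularity in [1], [4] to obtain policies that are monotone in the state. We rederive this structure in the form we need, using the standard propagation of concavity [5].

### B. Size of Trade-off Curves

Parametric linear programs can have exponentially many breakpoints [6]. For parametric shortest paths, the worst case is $n^{\Theta(\log n)}$, even in planar graphs [7]. Etessami *et al.* [8] transferred the shortest-path lower bound to two-objective MDPs. A recent preprint [9] establishes exponential straight line complexity for general MDPs, and we claim no priority for exponential behavior in unrestricted MDPs. Luo and Pappas [10] study exact average-cost Pareto fronts, including an example in which the front is traced through neighboring threshold policies.

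We borrow the iterated tent map from depth separations for neural networks [11]. The idea of encoding an NP-hard problem along an exponentially long optimization path is used by Disser and Skutella [12].

### C. Exact Algorithms

Unconstrained MDPs with a fixed discount factor are solvable in strongly polynomial time [13]. That result does not cover the present constrained, undiscounted problem, for which [1] uses general linear programming or an iterative multiplier estimate. Our algorithm combines a monotone sweep, in the spirit of index algorithms [14], with Megiddo's parametric search [15].

The lower bounds cited above are free to design the constraints or the controlled transitions. Here the only controlled quantity is a battery, which may have just three levels, and each decision can drain only one unit. The activities evolve independently of the controller. To our knowledge, neither exponential complexity nor a strongly polynomial algorithm was known for this model.

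## III. Problem Formulation

| Symbol | Meaning |
|---|---|
| $U$, $P$ | Number of activities and their transition matrix |
| $B$ | Battery capacity |
| $p$, $q=1-p$ | Probabilities of charging and not charging |
| $r(u)$, $g(u)$ | Detection and connectivity probabilities |
| $D$, $\lambda$ | Data limit and Lagrange multiplier |
| $\theta(u)$ | Cut-off of activity $u$ |
| $N$ | Number of corners of the trade-off curve |

### A. System Model

The state is $(u,e,b)$. The activity $u$ follows an irreducible Markov chain $P$. The charging indicators $e$ are independent Bernoulli variables with mean $p\in(0,1)$, and $b\in\{0,\dots,B\}$ is the battery level.

The device sleeps ($\delta=0$) or, if $b\ge1$, may sense ($\delta=1$). Its detection error is $1-\delta r(u)$, where $r(u)\in[0,1]$, and its data usage is $\delta$. Following the transition kernel of [1], the next battery level is
$$b'=\min(b+e-\delta\chi,\,B),$$
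where $\chi$ is an independent Bernoulli variable with mean $g(u)\in(0,1]$. As in the experiments of [1], $r$ and $g$ depend only on the activity.

A *cut-off policy* $\theta\in\{0,\dots,B+1\}^U$ senses exactly when $b\ge1$ and $b+e>\theta(u)$.

### B. The Trade-off Curve

We use the linear program of [1]. A *solution* $\phi$ is a probability distribution on state–action pairs that satisfies the balance equations. Put
$$\mathcal R(\phi)=\mathbb E_\phi[\delta r(u)],\qquad \mathcal D(\phi)=\mathbb E_\phi[\delta].$$
The optimal error is $J(D)=\min\{1-\mathcal R(\phi):\mathcal D(\phi)\le D\}$. The *miss rate* of activity $u$ is $\phi(\delta=0\mid u)$.

For $\lambda\ge0$, a solution is *$\lambda$-optimal* if it attains
$$\rho(\lambda)=\max_\phi\,[\mathcal R(\phi)-\lambda\mathcal D(\phi)].$$
Let $N$ be the number of linear pieces of $\rho$ on $[0,\infty)$. By duality, $N$ is the number of corners of $J$, including the endpoint $D=0$. It is therefore the least number of stored solutions whose mixtures serve every data limit optimally.

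We use three elementary facts of parametric linear programming.

- **(F1)** A $\lambda$-optimal $\phi$ is optimal for the limit $\mathcal D(\phi)$. Every optimal solution for that limit is $\lambda$-optimal.
- **(F2)** If $\phi,\phi'$ are optimal for $\lambda<\lambda'$, respectively, then $\mathcal D(\phi)\ge\mathcal D(\phi')$. If no solution is optimal for both multipliers, the inequality is strict and $\rho$ has a breakpoint in $(\lambda,\lambda')$.
- **(F3)** Every value between $\mathcal D(\phi')$ and $\mathcal D(\phi)$ is the data usage of a solution that is optimal for some multiplier in $[\lambda,\lambda']$.

## IV. A Single Data Limit: An Energy Price Approach

This section expresses optimal decisions through prices of stored energy. It then computes these prices by gradually lowering an artificial payment $s$ for overflowing energy.

### A. Energy Prices

**Definition 1.** A *ladder with floor $s$* is a sequence $x_1\ge\dots\ge x_B\ge x_{B+1}=s$. Given a *worth* $w(u)\in\mathbb R$, define for $1\le b\le B$
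$$(T_ux)_b=\mathbb E_e\big[(1-g(u))\,x_{b+e}+g(u)\,m_{b,e}\big],\tag{1}$$
where
$$m_{1,e}=\max(w(u),x_{1+e}),\qquad m_{b,e}=\operatorname{median}(w(u),x_{b+e},x_{b+e-1})\quad(b\ge2).$$
The *price equation*, for one ladder $x(u,\cdot)$ per activity, is
$$x(u,b)=\sum_vP(u,v)\,\big(T_vx(v,\cdot)\big)_b,\qquad 1\le b\le B.\tag{2}$$
We abbreviate it as $x=PTx$. A cut-off vector $\theta$ is *compatible* with $x$ if $x(u,b)\ge w(u)$ for $b\le\theta(u)$ and $x(u,b)\le w(u)$ for $\theta(u)<b\le B+1$.

**Lemma 2.** *Let $P$ be any stochastic matrix, possibly reducible.*

*(a) Equation (2) has a unique solution $x$ in ladders with floor $s$. The entries of $x$ and $Tx$ lie between $s$ and $\max(s,\max_u w(u))$. The solution is continuous and non-decreasing in $(w,s)$. Adding a constant to $w$ and $s$ adds it to $x$.*

*(b) For each $\theta$ there is a nonsingular linear system*
$$x=L_\theta x+c_\theta(w,s),\tag{3}$$
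*with $L_\theta$ independent of $(w,s)$ and $c_\theta$ linear, which the solution satisfies whenever $\theta$ is compatible with it.*

*(c) There is $\Gamma=\Gamma(P,g,p,B)$ such that $\|x'-x\|_\infty\le\Gamma\|x'-PTx'\|_\infty$ for every family $x'$ of ladders with floor $s$.*

*Proof:* See the Appendix.

For the sensing problem, take
$$w(u)=\frac{r(u)-\lambda}{g(u)},\qquad s=0.\tag{4}$$

**Lemma 3.** *Let $P$ be irreducible, and let $x$ solve (2) with (4). A solution is $\lambda$-optimal if and only if, at the states with $b\ge1$ that it visits, it always senses when $w(u)>x(u,b+e)$ and always sleeps when $w(u)<x(u,b+e)$.*

*Proof:* See the Appendix.

In particular, every stationary law of the cut-off policy
$$\theta_\lambda(u)=\#\{1\le b\le B+1:\ x(u,b)>w(u)\}\tag{5}$$
is $\lambda$-optimal.

### B. Exact Solution

Algorithm 1 computes $\theta_\lambda$. It relies on the cut-offs being monotone in $s$, which holds even when they are not monotone in $\lambda$.

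> **Algorithm 1: Cut-offs for a given multiplier.**
>
> 1. Compute $w$ from (4). Set $s=\max(0,\max_uw(u))$ and $x\equiv s$.
> 2. Compute $\theta$ from $x$ by (5). If $s=0$, return $\theta$.
> 3. Solve (3) with a variable floor $s'$, obtaining an affine function $x^\theta(s')$.
> 4. Replace $s$ by the largest $s'\in[0,s)$ at which $x^\theta(u,b;s')=w(u)$ for some $u$ and $b\le\theta(u)$. If there is none, replace $s$ by $0$.
> 5. Set $x=x^\theta(s)$ and go to Step 2.

**Theorem 4.** *For every instance and every $D\ge0$, an optimal solution that mixes stationary laws of at most two cut-off policies can be computed with $O((UB)^6)$ arithmetic operations and comparisons. For rational data, with $B$ given in unary, the algorithm is strongly polynomial.*

*Proof:* See the Appendix.

## V. All Data Limits: Monotonicity and Universality

This section first identifies cases with a small table. It then shows how far these guarantees fail once their hypotheses are dropped.

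### A. When a Small Table Suffices

**Theorem 5.** *(a) If $g(u)=\min_vg(v)$, then $\theta_\lambda(u)$ is non-decreasing in $\lambda$. If exactly $k$ activities have connectivity above the minimum, then*
$$N\le\big(1+(U-k)(B+1)\big)(B+2)^k.$$
*(b) If $B=1$, then $N\le3U+1$ for arbitrary connectivities.*

*Proof:* See the Appendix.

### B. Universality of the Cut-offs

**Definition 6.** A *rectifier program* of length $n\ge1$ consists of the functions on $[0,1]$ given by
$$h_0(t)=t,\qquad f_j=c_j+\sum_{i<j}c_{ji}h_i,\qquad h_j=\max(f_j,0)\quad(1\le j\le n),$$
with arbitrary real coefficients.

**Theorem 7.** *Fix $B\ge2$ and $p,g_*\in(0,1)$. Take a rectifier program of length $n$, a margin $\tau>0$, and $U\ge2n+3$. There is an instance with $U$ activities, all entries of $P$ positive, one connectivity equal to $g_*$, and all others equal to $1$, that has the following property.*

*It contains activities $\mathsf G_1,\dots,\mathsf G_n$ such that, for every $t\in[0,1]$ and every $\lambda$-optimal solution with $\lambda=(1+t)/8$:*

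*(a) Each state $(\mathsf G_j,0,1)$ has positive probability. The device always sleeps there if $f_j(t)\ge\tau$, and always senses there if $f_j(t)\le-\tau$.*

*(b) The miss rate of $\mathsf G_n$ is within $\tau$ of $2q/(B+q)$ if $f_n(t)\ge\tau$, and within $\tau$ of $q/(B+q)$ if $f_n(t)\le-\tau$.*

*If $p<1/2$ and all data are rational, an instance of this kind with $3n+3$ activities satisfying (a) can be constructed in polynomial time, with $B,p,g_*$ held fixed.*

*Proof:* See the Appendix.

The construction rests on one observation. The option to spend the last energy unit raises the price of the first unit and lowers that of the second by the same amount. A long stay in an activity that saves energy then carries the second price into the first. This supplies both a rectifier and its negative, although all transition probabilities are nonnegative.

### C. Exponential Tables and Hardness

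**Corollary 8.** *Fix $B\ge2$, $p,g_*\in(0,1)$, $U\ge5$, and $\zeta>0$. Put $n=\lfloor(U-3)/2\rfloor$. There is an instance with the connectivities of Theorem 7 for which:*

*(a) $N\ge2^n$.*

*(b) There are $2^{n-1}+1$ increasing data limits along which the miss rate of one activity, under any optimal solutions, is alternately within $\zeta$ of the two values $q/(B+q)$ and $2q/(B+q)$.*

*Proof:* See the Appendix.

There are only $(B+2)^U$ cut-off policies, so the worst-case value of $N$ is $2^{\Theta(U)}$ for each fixed $B\ge2$.

**Theorem 9.** *Fix $B\ge2$ and a rational $p\in(0,1/2)$. Given a rational instance, an activity $u$, and rational limits $0\le D_1\le D_2$, it is NP-complete to decide whether some optimal solution for some $D\in[D_1,D_2]$ senses at $(u,0,1)$ with positive probability. This holds even when all activities but one have connectivity $1$.*

*Proof:* See the Appendix.

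## VI. Numerical Illustration and Discussion

The following values come from the formulas above. Take $B=2$ and the charging probability $p=0.15$ used in [1].

With $U=63$, the model has 378 states. Under uniform connectivity, at most 190 policies serve all data limits. With one connectivity equal to $0.99$ and the rest equal to $1$, some user requires at least $2^{30}$ policies. For that user, one activity's miss rate alternates between approximately $0.298$ and $0.596$.

Five activities already suffice for a reversal. Apply Theorem 7 to the program $f_1=1-2t$. Increasing the data limit then raises the miss rate of $\mathsf G_1$ from approximately $0.298$ to approximately $0.596$. The per-activity improvement observed in [1] is thus a feature of that experiment and does not hold throughout the model.

The oscillating activities in our construction are rare, and the corners lie very close together. The lower bounds concern exact optimality and error conditional on an activity. They do not obstruct approximation of the overall curve $J$, for which general polynomial-time methods exist [16].

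## VII. Conclusions and Future Work

One data limit in the activity sensing model can be solved in strongly polynomial time. All limits together need only $O(UB)$ policies when connectivity is uniform or the battery holds one unit. With a battery of at least two units and one imperfectly connected activity, they can need exponentially many.

Two questions remain open. One is the dependence of $N$ on $B$ for fixed $U$. The other is whether Theorem 9 holds for $p\ge1/2$, where our construction does not control the bit length of the instance.

## Appendix

### A. Proof of Lemma 2

*Existence.* We have $m_{b,e}\ge x_{b+e}\ge m_{b+1,e}$, so $T_u$ preserves ladders. It is monotone in $(x,w,s)$ and commutes with adding a common constant. Hence it is nonexpansive in the maximum norm.

Starting from $x\equiv s$, the iterates of $PT$ increase and are bounded by $\max(s,\max_uw(u))$. Their limit solves (2). It inherits monotonicity and translation equivariance in $(w,s)$, which together imply continuity.

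*The linear systems.* When $\theta$ is compatible with $x$, the right side of (2) is the one-step expectation of the following stopped chain. From $(u,b)$, draw $v\sim P(u,\cdot)$, then $e$ and $\chi\sim\mathrm{Bernoulli}(g(v))$, and put $j=b+e$.

- If $\chi=0$ or $j\le\theta(v)$, move to $(v,j)$. If $j=B+1$, stop there with payoff $s$.
- Otherwise, if $j=\theta(v)+1$ or $b=1$, stop with payoff $w(v)$.
- Otherwise, move to $(v,j-1)$.

This defines the substochastic matrix $L_\theta$ and the vector $c_\theta$.

We claim that the chain can stop from every state. First let the activity enter a closed irreducible class of $P$. Let $\theta_-$ and $\theta_+$ be the least and greatest cut-offs in that class.

If $b>\theta_-$, take $e=0$ and $\chi=1$ repeatedly. Until stopping, the level stays above $\theta_-$ and never rises. It falls or stops at every visit to an activity with cut-off $\theta_-$.

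If $b\le\theta_-$, take $e=\chi=1$ repeatedly. Until stopping, the level stays at most $\theta_+$ and never falls. It rises or stops at every visit to an activity with cut-off $\theta_+$.

In both cases, a finite path of positive probability stops. Hence $\mathrm{Id}-L_\theta$ is nonsingular, proving (b).

*Stability.* A convex combination $L$ of the matrices $L_\theta$ retains the stopping paths of each of its components. Thus $\mathrm{Id}-L$ is nonsingular, and compactness bounds $\|(\mathrm{Id}-L)^{-1}\|_\infty$ by some $\Gamma$.

Split the segment from $x$ to $x'$ into finitely many pieces, each with a fixed compatible $\theta$. This gives $PTx'-PTx=L(x'-x)$ for such an $L$. Therefore
$$(\mathrm{Id}-L)(x'-x)=x'-PTx',$$
which proves (c) and uniqueness. ∎

### B. Proof of Lemma 3

Let $\mu$ be the stationary law of $P$, and put $\bar\rho=p\sum_u\mu(u)x(u,1)$. The Poisson equation
$$W_0+\bar\rho=P\big(W_0+p\,x(\cdot,1)\big)$$
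is then solvable. Define
$$W(u,b)=W_0(u)+\sum_{j=1}^bx(u,j),\qquad 0\le b\le B+1,$$
$$V(u,e,b)=W(u,b+e)+\mathbf 1_{b\ge1}\,g(u)\big(w(u)-x(u,b+e)\big)^+.$$
Note that $W(u,B+1)=W(u,B)$.

For $x_{j-1}\ge x_j$, we have
$$x_j+(w-x_j)^+-(w-x_{j-1})^+=\operatorname{median}(w,x_j,x_{j-1}).$$
Consequently, $\mathbb E_e[V(v,e,b)-V(v,e,b-1)]=(T_vx(v,\cdot))_b$. Together with (2) and the Poisson equation, this gives
$$\sum_vP(u,v)\,\mathbb E_eV(v,e,b)=W(u,b)+\bar\rho,\qquad 0\le b\le B.$$
The expected next value of $V$ after action $\delta$ is therefore $W(u,b+e)-\delta g(u)x(u,b+e)+\bar\rho$.

Write $z=w(u)-x(u,b+e)$. The balance equations give, for every solution,
$$\mathcal R(\phi)-\lambda\mathcal D(\phi)=\bar\rho-\mathbb E_\phi\big[\mathbf 1_{b\ge1}\,g(u)(z^+-\delta z)\big].$$
The integrand is nonnegative and vanishes exactly for the actions in the statement. A stationary law of $\theta_\lambda$ uses only those actions, so $\rho(\lambda)=\bar\rho$ and the lemma follows. ∎

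### C. Proof of Theorem 4

Put $M=U(B+1)$, and let $x(s)$ denote the solution of (2) with floor $s$.

*A fixed multiplier.* The constant ladder in Step 1 solves (2). Suppose that $x=x(s)$ at Step 2, and lower the floor continuously. By monotonicity, the inequalities $x(u,b)\le w(u)$ for $b>\theta(u)$ persist. By continuity, the strict inequalities for $b\le\theta(u)$ persist until one first becomes an equality.

Up to and including that point, $\theta$ is compatible, so $x(s')=x^\theta(s')$ by Lemma 2(b). Steps 4 and 5 therefore preserve $x=x(s)$. Unless the floor reaches zero, some cut-off decreases and none increases. There are at most $M+1$ linear solves, so Algorithm 1 takes $O(M^4)$ operations. A stationary law of its output takes another $O(M^3)$.

The matrix $L_\theta$ and the coefficient of $s'$ in $x^\theta(s')$ do not depend on $\lambda$. Along any fixed sequence of branches, every computed quantity is thus affine in $\lambda$. Only $O(M^2)$ comparisons involve $\lambda$.

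*Finding the multiplier.* Run Algorithm 1 at $\lambda=0$. If the resulting solution uses at most $D$ data, return it. Otherwise maintain $\lambda_-<\lambda_+$ and corresponding optimal stationary laws with
$$\mathcal D(\phi_-)>D\ge\mathcal D(\phi_+).$$
Initially, $\lambda_-=0$, $\lambda_+=1$, and $\phi_+$ always sleeps.

Simulate Algorithm 1 with a symbolic $\lambda\in(\lambda_-,\lambda_+)$. Whenever a comparison changes outcome at a point inside this interval, run Algorithm 1 numerically at that point. According to the resulting data usage, make the point one of the endpoints. The comparison now has a constant outcome on the open interval, as do all earlier ones.

After $O(M^2)$ numerical runs, the simulation returns one cut-off policy. Its stationary law $\phi$ is optimal throughout the remaining open interval, and by continuity at both endpoints. If $\mathcal D(\phi)>D$, mix it with $\phi_+$; otherwise, mix it with $\phi_-$. Choose the weights so that the data usage is $D$. Both components are optimal for a common multiplier, so (F1) applies. The total cost is $O(M^6)$.

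Each symbolic coefficient and each tested multiplier is obtained by a bounded number of operations from solutions of linear systems in the input data. Their bit lengths do not accumulate across rounds. Gaussian elimination with polynomially bounded intermediate numbers [17] completes the claim. ∎

### D. Proof of Theorem 5

(a) Put $g_0=\min_v g(v)$, and add $\lambda/g_0$ to the worths and the floor. The new floor and all the new worths
$$\frac{r(u)}{g(u)}+\lambda\Big(\frac1{g_0}-\frac1{g(u)}\Big)$$
are non-decreasing in $\lambda$. By Lemma 2(a), so are the shifted prices. If $g(u)=g_0$, the shifted worth of $u$ is constant, so $\theta_\lambda(u)$ is non-decreasing.

These $U-k$ cut-offs jointly take at most $1+(U-k)(B+1)$ values. The others take at most $(B+2)^k$ values. Distinct linear pieces of $\rho$ require distinct vectors $\theta_\lambda$ in their interiors, which gives the bound.

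(b) For $B=1$, formula (1) becomes
$$T_ux=q\big[(1-g(u))x_1+g(u)\max(w(u),x_1)\big]+p\,g(u)\max(w(u),0).$$
Iterating from zero shows that $x(u,1)$ is convex in $\lambda$. Thus $\{\lambda:x(u,1)\le w(u)\}$ is an interval. Since $w(u)$ also changes sign at most once, each cut-off changes at no more than three points. ∎

### E. Proof of Theorem 7

We first construct a reducible matrix $P^0$ whose prices evaluate the program exactly. We then make all its entries positive.

Throughout, $\lambda=(1+t)/8$. Use the shifted quantities $X=x+\lambda$ and $Y=Tx+\lambda$, so that
$$X(u)=\sum_vP^0(u,v)Y(v).$$
The floor is now $\lambda$, and an activity with $g=1$ has the constant worth $r$. All entries of $X$ and $Y$ lie in $[0,1/g_*]$. Activities have $g=1$ unless stated otherwise.

For $g=1$, formula (1) gives
$$r\ge X_2:\qquad Y_1=r+q(X_1-r)^+,\quad Y_2=qX_1+pX_2-q(X_1-r)^+,\tag{6}$$
$$X_2\ge r\ge X_3:\qquad Y_1=qX_1+pX_2,\quad Y_2=qX_2+pr.\tag{7}$$
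After Step 1, each new activity leads only to itself and to earlier activities. By uniqueness, adding it leaves the earlier prices unchanged.

**Step 1: A constant reference ladder.** Put
$$d=\frac1{2B+2},\qquad X_b^0=1-bd\quad(1\le b\le B).$$
Create activities $\mathsf H$ and $\mathsf L$ with $r(\mathsf H)=1-pd$ and $r(\mathsf L)=1/2$. Both have the transition row $\nu$, where $\nu(\mathsf H)=p$ and $\nu(\mathsf L)=q$.

Substituting $X^0$ in (1) gives
$$Y_b(\mathsf H)=X_b^0+qd,\qquad Y_b(\mathsf L)=X_b^0-pd.$$
At $b=B$, this uses $\lambda<1/2=X_B^0-d$. The $\nu$-average of these ladders is $X^0$, so both activities have the ladder $X^0$ for every $t$.

Put $\kappa=g_*d/8$. A row obtained from $\nu$ by mixing in at most $\kappa$ of any other distribution gives a ladder within $d/8$ of $X^0$.

**Step 2: Both signs of the input.** The remaining activities are arranged in layers. An activity in layer $i$ has *leading vector* $\ell\in\mathbb R^2$ if
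$$(Y_1,Y_2)=\ell\,h_i+\text{an affine combination of }h_0,\dots,h_{i-1}.$$
We keep these expressions explicitly, so linear independence of the $h_i$ is not needed. Each layer $i<n$ will contain activities $\mathsf G_i$ and $\mathsf I_i$ whose leading vectors have positive and negative first coordinates, respectively.

Give $\mathsf G_0$ the value $r=0$. It stays in place with probability $1/2$ and otherwise follows $\nu$. Its worth is below the floor, so
$$Y_b=qX_b+pX_{b+1},\qquad X_b=\tfrac12(X_b^0+Y_b),\qquad X_{B+1}=\lambda.$$
Thus $X_b$ is affine in $\lambda$ with slope $(p/(1+p))^{B+1-b}$. Both coordinates of the leading vector are positive.

Give $\mathsf I_0$ the values $r=1$ and $g=g_*$, and the row $\nu$. Its worth $(1-\lambda)/g_*+\lambda$ exceeds $X^0_1$. By (1), its leading vector is $(1-g_*)/8$ times $(-1,p)$ if $B=2$, and the same factor times $(-1,0)$ if $B\ge3$.

**Step 3: A rectifier.** Suppose that layers $0,\dots,j-1$ exist. There are coefficients $\alpha_v\ge0$ on their activities such that
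$$\sum_v\alpha_vY_1(v)=f_j+\text{constant}.\tag{8}$$
To find them, work from $i=j-1$ down to $0$. Match the remaining coefficient of $h_i$ with $\mathsf G_i$ if it is positive, and with $\mathsf I_i$ if it is negative.

Choose $\varepsilon_j>0$ with
$$\varepsilon_j\sum_v\alpha_v\le\kappa,\qquad \varepsilon_j\|f_j\|_\infty\le d/8.\tag{9}$$
Let $\mathsf G_j$ move to $v$ with probability $\varepsilon_j\alpha_v$, and otherwise follow $\nu$. By (8), $X_1(\mathsf G_j)-\varepsilon_jf_j$ is constant. Take this constant as $r(\mathsf G_j)$, so that
$$X_1(\mathsf G_j)-r(\mathsf G_j)=\varepsilon_jf_j(t).\tag{10}$$

By (9), $r(\mathsf G_j)$ is within $d/4$ of $1-d$. It lies in $[0,1]$ and exceeds $X_2(\mathsf G_j)$ by at least $5d/8$. Both $X_1(\mathsf G_j)$ and $X_2(\mathsf G_j)$ are affine in $h_0,\dots,h_{j-1}$. Hence (6) gives the leading vector $q\varepsilon_j(1,-1)$.

**Step 4: An inverter.** For $1\le j<n$, put $r(\mathsf I_j)=1-5d/2$. This activity stays in place with probability $1-p^2$, moves to $\mathsf G_j$ with probability $p^2\kappa$, and otherwise follows $\nu$. Its ladder satisfies
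$$X=(1-p^2)Y+p^2\widetilde X,\qquad \widetilde X=(1-\kappa)X^0+\kappa Y(\mathsf G_j).\tag{11}$$
Here $\widetilde X_2>r>\widetilde X_3$, where the third coordinate means the floor if $B=2$.

The right side of (11) is a contraction in $X$. It preserves the closed set of ladders with $X_2\ge r\ge X_3$. Indeed, on that set $Y_2=qX_2+pr\ge r$ and, if $B\ge3$, $Y_3=qr+pX_3\le r$. Its fixed point therefore satisfies (7).

Solving (7) and (11) gives, up to additive constants,
$$(Y_1,Y_2)=\frac p{1+pq}\Big(q\widetilde X_1+\frac{\widetilde X_2}{1+pq},\ q\widetilde X_2\Big).\tag{12}$$
The leading vector is a positive multiple of
$$\Big(q-\frac1{1+pq},\ -q\Big).$$
Both coordinates are negative, since $q(1+pq)=q+pq^2<1$.

This completes the induction with $2n+3$ activities. Give any additional activities $r=0$ and the row $\nu$.

**Step 5: Positive transition probabilities.** Put
$$P^\eta(u,v)=(1-\eta)P^0(u,v)+\eta/U.$$
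The prices of $P^\eta$ satisfy the equation for $P^0$ with residual at most $\eta/g_*$. Apply Lemma 2(c) to the class $\{\mathsf H,\mathsf L\}$, which is closed under $P^0$. Its prices change by at most $\Gamma_0\eta/g_*$, where $\Gamma_0$ depends only on $p$ and $B$.

Every row of $P^0$ gives this class probability at least $p^2/2$. Since $T$ is nonexpansive, the largest price change $E$ satisfies
$$E\le\Big(1-\frac{p^2}2\Big)E+\frac{p^2}2\cdot\frac{\Gamma_0\eta}{g_*}+\frac\eta{g_*}.$$
Thus $E\le(\Gamma_0+2/p^2)\eta/g_*$, uniformly in $t$. Choose $\eta>0$ so that
$$E<\min\big(qd,\ d/2,\ \tau\min_j\varepsilon_j\big).\tag{13}$$

By Lemma 3, every $\lambda$-optimal solution behaves as follows on its support.

- It senses $\mathsf H$ whenever $b\ge1$.
- It senses $\mathsf L$ exactly when $b+e=B+1$.
- It senses $\mathsf G_j$ whenever $b\ge1$ and $b+e\ge2$.
- At $(\mathsf G_j,0,1)$, it takes the action asserted in (a), by (10).

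From any state in the support, a run of $\mathsf H$ without charging empties the battery. One charging epoch can then be followed by $(\mathsf G_j,0,1)$. The support is closed under transitions of positive probability, so it contains this state. This proves (a).

**Step 6: The miss rate.** Let $\eta\to0$, choosing arbitrary values of $t$ and arbitrary corresponding optimal solutions. Every limit point is a solution for $P^0$. It is supported on $\{\mathsf H,\mathsf L\}$, since all other activities are transient, and it obeys the first two rules above.

Under those rules, the battery moves from $0$ to $1$ with probability $p$. Every other move between adjacent levels has probability $pq$. Its unique stationary law is
$$\frac1{B+q}\,(q,1,\dots,1).$$
By compactness, the battery marginals converge to this law uniformly over our choices.

No row of $P^0$ leads to $\mathsf G_n$, so its column in $P^\eta$ is constant. Conditional on $u=\mathsf G_n$, the battery therefore has its overall marginal law and is independent of $e$. This activity is missed at $b=0$, which has limiting probability $q/(B+q)$. The only other state where it can be missed is $(e,b)=(0,1)$, which has the same limiting probability. Part (b) follows from (a) for sufficiently small $\eta$.

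**Step 7: Polynomial size when $p<1/2$.** Equation (8) leaves the second coordinate uncontrolled, and its coefficients may grow too quickly. We cancel it by adding one activity $\mathsf A_i$ with $r=1$ to each layer $i<n$.

With probability $\kappa$, the activity $\mathsf A_0$ moves to $\mathsf I_0$, and $\mathsf A_i$ moves to $\mathsf G_i$ for $i\ge1$. Otherwise they follow $\nu$. By (6), each has
$$(Y_1,Y_2)=(1,\ qX_1+pX_2).$$
Since $p^2<p<q$, the leading vectors have these signs:

| Layer | $\mathsf G_i$ | $\mathsf I_i$ | $\mathsf A_i$ |
|---|---|---|---|
| $i=0$ | $(+,+)$ | $(-,\ge0)$ | $(0,-)$ |
| $i\ge1$ | $(+,-)$ | $(-,-)$ | $(0,+)$ |

In each layer, they positively span $\mathbb R^2$. The elimination in Step 3 can thus use two independent vectors per layer to achieve
$$\sum_v\alpha_v\big(Y_1(v),Y_2(v)\big)=(f_j,0)+\text{constant}.$$
By (6), the output of $\mathsf G_j$ is then exactly $q\varepsilon_j(h_j,\ f_j-h_j)$, up to constants. The outputs of $\mathsf I_j$ and $\mathsf A_j$ are fixed linear images of it.

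Set $\varepsilon_0=1$. The rescaled coefficients $\hat\alpha_v=\varepsilon_i\alpha_v$, for $v$ in layer $i$, solve a nonsingular block-triangular system. Its entries depend only on the program and on $B,p,g_*$, and have polynomial bit length. Hence so do the $\hat\alpha_v$.

Now take $\varepsilon_j=\varepsilon^j$. The transition probability from $\mathsf G_j$ to $v$ is $\hat\alpha_v\varepsilon^{j-i}$. The bound on $\|f_j\|_\infty$ obtained by summing absolute coefficients also has polynomial bit length. Therefore a single rational $\varepsilon$ of polynomial bit length satisfies (9) for all $j$.

The constants $r(\mathsf G_j)$, together with the first two prices at $t=0$, are determined successively by the linear relations above. They too solve a block-triangular system of polynomial size. Finally, the bound on $E$ shows that (13) holds for a rational $\eta$ of polynomial bit length. The instance has $3n+3$ activities and satisfies (a). ∎

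### F. Proof of Corollary 8

Apply Theorem 7 with $\tau=\min(\zeta,2^{-n})$ to
$$f_1=2t-1,\qquad f_{j+1}=2|f_j|-1=4h_j-2f_j-1.\tag{14}$$
By induction, $f_j$ has $2^{j-1}$ linear pieces, each mapping onto $[-1,1]$. Its zeros are the odd multiples of $2^{-j}$. At the points
$$t_i=\frac{2i+1}{2^{n+1}},\qquad 0\le i<2^n,$$
the vector $(f_1,\dots,f_n)$ takes every sign pattern once, and all its coordinates have absolute value at least $2^{-n}$.

By Theorem 7(a), consecutive points $t_i$ have no common optimal solution. Fact (F2) gives $2^n-1$ breakpoints, proving (a).

At $t=i/2^{n-1}$, for $0\le i\le2^{n-1}$, the function $f_n$ alternates between $1$ and $-1$. Choose an optimal solution at each corresponding multiplier. Their data usages are strictly ordered by (F2). Using these as the data limits, (F1) and Theorem 7(b) prove (b). ∎

### G. Proof of Theorem 9

*Membership in NP.* By duality, $\phi$ is optimal for $D$ exactly when, for some $\lambda\ge0$, it is $\lambda$-optimal and
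$$\mathcal D(\phi)\le D,\qquad\lambda\big(D-\mathcal D(\phi)\big)=0.$$
We may move $\lambda$ to the left endpoint of its linear piece of $\rho$. It is then zero or a breakpoint, and so has polynomial bit length. Given this $\lambda$, maximize the probability of sensing at $(u,0,1)$ over $(\phi,D)$, subject to the conditions above and $D\in[D_1,D_2]$. This linear program checks the certificate.

*Hardness.* Take a 3-CNF formula with $k$ variables, and construct $f_1,\dots,f_k$ by (14). Represent the $i$th variable by $f_i$ and its negation by $-f_i$. Put
$$F(t)=\min_{\text{clauses }C}\ \max_{\text{literals of }C}\ (\pm f_i(t)).$$
If the formula is satisfiable, then $F(t)\ge2^{-k}$ for some $t\in(0,1)$. Otherwise $F\le0$ everywhere, since $F(t)>0$ would yield a satisfying assignment.

Each binary maximum or minimum costs one rectifier. Thus $f_n=2^{-k-1}-F$ is the last function of a program of polynomial size. Apply the polynomial-time part of Theorem 7 with $\tau=2^{-k-1}$ and $g_*=1/2$. Compute the data usages $D_1$ and $D_2$ of optimal solutions at $\lambda=1/4$ and $\lambda=1/8$, respectively.

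If the formula is satisfiable, some interior $t$ has $f_n(t)\le-\tau$. A corresponding optimal solution senses at $(\mathsf G_n,0,1)$ with positive probability. By (F1) and (F2), it is optimal for a limit in $[D_1,D_2]$.

If the formula is unsatisfiable, then $f_n\ge\tau$ everywhere. By (F3) and (F1), every optimal solution for a limit in $[D_1,D_2]$ is $\lambda$-optimal for some $\lambda\in[1/8,1/4]$. It therefore never senses at that state. ∎
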